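# Spin-glass order in non-redundant expander codes: a short proof from two copies of the system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placke, Sommers, Breuckmann, Rakovszky and Khemani proved that parity-check Hamiltonians with linearly independent checks and a sufficiently large expansion coefficient $\gamma$ have spin-glass order at low temperature. The Gibbs state then splits into long-lived components of exponentially small weight, which exponentially outnumber the ground states. We give a shorter, self-contained proof that works for every $\gamma>1$. The main step is to square the weight of a component, after which it is bounded by a sum that factorizes over checks and bits. The proof uses no energy shell, concentration inequality or estimate of the volume of a Hamming ball, and it also yields the companion theorem on the energy landscape. We further show that the threshold $\gamma=1$ is optimal among general full-rank check matrices, whereas any $\gamma>0$ suffices for sparse full-rank matrices of positive rate.

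## I. Introduction

A glass is commonly pictured as a system trapped in one of very many valleys of its free energy. One way to make this precise is to divide configuration space into regions surrounded by bottlenecks, and to ask how the Gibbs weight is shared among them [1]. Proofs that this weight is spread over exponentially many regions are available for random models with all-to-all interactions [2–4], and more recently for sparse random Max-$k$-XORSAT at large $k$ [5]. These proofs rely on the randomness of the model.

Error correcting codes offer a deterministic mechanism. In an expander code [6], flipping a small fraction of the bits of a codeword costs energy at least $\gamma$ per flip. This has long been known to produce extensive barriers and deep local minima [7, 8], and it forces the low-energy states into well separated clusters [9, 10]. Placke, Sommers, Breuckmann, Rakovszky and Khemani [11] showed that it also produces spin-glass order at low temperature, provided that the checks are independent and $\gamma$ is large enough. A quantum analogue is proved by similar counting in Ref. [12], and Ref. [13] studies the valleys of a related model by cavity and numerical methods. We know of no proof of the theorem of Ref. [11] other than the original one.

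Most of the work in that proof goes into bounding the weight of a cluster. The Gibbs state is first concentrated on a thin energy shell, and the clusters are sorted into typical and atypical ones. The part of a typical cluster inside the shell is then enclosed in a Hamming ball, the volume of the ball is estimated, and the width of the shell is sent to zero. **Here, all of these steps are replaced by one application of the binomial theorem to the checks and one to the bits.**

Our results, all for families of full-rank expanding check matrices, are the following.

- **Both main theorems of Ref. [11] have a short proof, valid for every $\gamma>1$.** The estimate in Ref. [11] needs $\gamma>2$.
- **Without a sparsity assumption, the condition $\gamma>1$ cannot be relaxed to $\gamma\ge1$.**
- **For sparse matrices of positive rate, any $\gamma>0$ gives spin-glass order at low enough temperature.**

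The idea is to place two copies $x,y$ of the system in the same cluster, and to describe the pair by the syndrome of $x$ and the difference $x\oplus y$. Summing over all syndromes leaves a Boltzmann weight for the difference. Since the difference is a short vector, expansion applies to it directly.

Several ingredients are borrowed. The clusters and their diameter bound come from Refs. [9–11], and the comparison of energy with entropy that gives the bottlenecks comes from Ref. [11]. We reprove both. Controlling the weights of components through two independent samples is standard in spin-glass theory [1], and the change of variables is a form of Ginibre's duplication trick [14]. Our contribution is to combine this trick with expansion, so that no counting at fixed energy is needed.

Sections II and III give the definitions. Section IV states the two theorems and proves them in full. The appendices contain the additional results, none of which is used in the main proof.

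## II. Spin Glass Order

We use the formal definitions of Ref. [11, App. D]. Configurations are vectors $x\in\mathbb F_2^n$, with Hamming weight $|x|$ and distance $|x\oplus y|$. Logarithms written $\log$ are to base 2.

### A. Components of the Gibbs state

For an energy function $E$ and an inverse temperature $\beta=1/T>0$, the Gibbs state is $p_{\rm G}(x)=e^{-\beta E(x)}/Z$. The $\eta$-boundary of a set $\Omega$ is

$$
\partial_\eta\Omega=\{x\notin\Omega:\ \operatorname{dist}(x,\Omega)\le\eta n\}.
$$

**Definition II.1.** A *Gibbs state decomposition* is a sequence of partitions $\mathbb F_2^n=\biguplus_j\Omega_j\uplus\Lambda$ such that, for some constant $\eta>0$ and some $\Delta=\Delta(n)\to0$,

$$
p_{\rm G}(\partial_\eta\Omega_j)\le\Delta\,p_{\rm G}(\Omega_j)\quad\text{for all }j,
\qquad p_{\rm G}(\Lambda)\le\Delta .
\tag{1}
$$

The first condition says that each *component* $\Omega_j$ is surrounded by a bottleneck. The second says that the *junk set* $\Lambda$ is negligible.

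### B. Shattering and incongruence

Put $w_j=p_{\rm G}(\Omega_j)$ and $w_\Lambda=p_{\rm G}(\Lambda)$. The configurational entropy and min-entropy densities are

$$
s_{\rm conf}=-\frac1n\Big(\sum_jw_j\log w_j+w_\Lambda\log w_\Lambda\Big),
\qquad
s^{(\min)}_{\rm conf}=-\frac1n\log\max_jw_j .
$$

Comparing term by term gives

$$
s_{\rm conf}\ge(1-w_\Lambda)\,s^{(\min)}_{\rm conf}.
\tag{2}
$$

At zero temperature, $n\,s_{\rm conf}(T=0)$ is the logarithm of the number of ground states.

**Definition II.2.** A family of models has *spin-glass order* at temperature $T$ if there are a Gibbs state decomposition and constants $c_1,c_2>0$ such that, for all large $n$,

- **Shattering:** $s^{(\min)}_{\rm conf}\ge c_1$;
- **Incongruence:** $s_{\rm conf}\ge s_{\rm conf}(T=0)+c_2$.

## III. Expander Codes

### A. Parity checks without redundancies

A check matrix $H\in\mathbb F_2^{m\times n}$ defines the energy $E(x)=|Hx|$. The vector $Hx$ is the *syndrome* of $x$, and the ground states are the *codewords*, which form $\ker H$.

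The checks have *no redundancies* if $H$ has full rank $m$. We then write $k=n-m=rn$, where $r\in[0,1)$ is the *rate*. In this case every syndrome has exactly $2^k$ preimages, so

$$
Z=2^k(1+e^{-\beta})^m,\qquad s_{\rm conf}(T=0)=r .
\tag{3}
$$

For the same reason, under $p_{\rm G}$ the checks are violated independently, each with probability $q=1/(1+e^\beta)$.

### B. Expansion

**Definition III.1.** Let $0<\delta\le1$ and $\gamma>0$. The matrix $H$ is *$(\delta,\gamma)$-expanding* if

$$
|x|\le\delta n\quad\Longrightarrow\quad|Hx|\ge\gamma|x| .
\tag{4}
$$

In particular, the only codeword of weight at most $\delta n$ is zero.

We consider families $H_n$ with $n\to\infty$ and with $\delta,\gamma,r$ fixed. Fixing $r$ is only a convenience. Our estimates hold for each $n$ separately, and the main proof needs only that $1-r$ stay bounded away from zero, which follows from $m\ge\gamma\lfloor\delta n\rfloor$. We do not assume that $H$ is sparse unless we say so.

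## IV. Spin Glass Order from Two Copies

For $\epsilon>0$, let $\Omega(\epsilon)=\{x:E(x)<\epsilon n\}$. Given $\xi>0$, join two points of $\Omega(\epsilon)$ when their distance is less than $\xi n$. The connected components $C_j$ of this graph are the *clusters*. The landscape entropies $\mathfrak s_{\rm conf}(\epsilon)$ and $\mathfrak s^{(\min)}_{\rm conf}(\epsilon)$ are defined as in Sec. II B, with weights $|C_j|/|\Omega(\epsilon)|$ and no junk set.

Both theorems are stated in terms of the function

$$
g(\beta)=\tfrac12\big[(1-r)\log(1+t)-\log(1+t^\gamma)\big],
\qquad t=\frac1{\cosh\beta}.
\tag{5}
$$

For $0<t\le1$ we have $\log(1+t)\ge t$ and $\log(1+t^\gamma)<2t^\gamma$. Therefore

$$
g(\beta)>0\qquad\text{whenever}\qquad(\cosh\beta)^{\gamma-1}\ge\frac2{1-r}.
\tag{6}
$$

If $\gamma>1$, this holds for all large $\beta$.

**Theorem IV.1 (Complexity of the energy landscape).** *Let $H_n$ be a full-rank, $(\delta,\gamma)$-expanding family of rate $r$, with $\gamma>1$. Fix $0<\epsilon<(1-r)/2$ and $\xi>0$ with $2\epsilon/\gamma+\xi\le\delta$, and put $\beta_\epsilon=\ln[(1-r-\epsilon)/\epsilon]$. Then*

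$$
\mathfrak s_{\rm conf}(\epsilon)\ \ge\ \mathfrak s^{(\min)}_{\rm conf}(\epsilon)\ \ge\ r+g(\beta_\epsilon)-o(1).
$$

*For all sufficiently small $\epsilon$ we have $g(\beta_\epsilon)>0$, so the landscape is shattered and incongruent.*

**Theorem IV.2 (Spin-glass order).** *Let $H_n$ be a full-rank, $(\delta,\gamma)$-expanding family of rate $r$, with $\gamma>1$. Suppose that*

$$
\beta>\frac{8\ln2}{\gamma\delta}
\qquad\text{and}\qquad
(\cosh\beta)^{\gamma-1}\ge\frac2{1-r}.
$$

*Then there is a Gibbs state decomposition with $\Delta$ exponentially small in $n$ and $s^{(\min)}_{\rm conf}\ge r+g(\beta)>r$, and the family has spin-glass order. In particular, it has spin-glass order at all sufficiently low positive temperatures.*

These contain Theorems IV.1 and IV.2 of Ref. [11], in their formal versions from App. D there, with $\gamma^*=1$ at every rate.

### A. Expansion implies small clusters surrounded by bottlenecks

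**Lemma IV.3.** *If $H$ is $(\delta,\gamma)$-expanding and $2\epsilon/\gamma+\xi\le\delta$, then every cluster has diameter at most $2\epsilon n/\gamma$, and hence at most $\delta n$.*

*Proof.* If $x,y\in\Omega(\epsilon)$ are within distance $\delta n$, then

$$
\gamma|x\oplus y|\le|Hx\oplus Hy|\le E(x)+E(y)<2\epsilon n,
$$

so they are within distance $2\epsilon n/\gamma$. Now follow a path in a cluster, starting at $x$. If one point of the path is within $2\epsilon n/\gamma$ of $x$, the next is within $(2\epsilon/\gamma+\xi)n\le\delta n$ of $x$, and so again within $2\epsilon n/\gamma$. ∎

**Lemma IV.4.** *Take $\epsilon=\gamma\delta/4$ and $\xi=\delta/2$. Let the $\Omega_j$ be the clusters that contain a state of energy at most $\epsilon n/2$, and let $\Lambda$ be the rest of $\mathbb F_2^n$. Then the inequalities (1) hold with $\eta=\delta/4$ and $\Delta=2^ne^{-\beta\epsilon n/2}$.*

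*Proof.* Suppose that every state of a set $B$ has energy at least $E(x)+\epsilon n/2$. Since $|B|\le2^n$, we get $p_{\rm G}(B)\le\Delta\,p_{\rm G}(x)$.

This applies to $B=\Lambda$ with $x=0$. It also applies to $B=\partial_\eta\Omega_j$, with $x$ a lowest-energy state of $\Omega_j$. Indeed, because $\eta<\xi$, a boundary point of energy below $\epsilon n$ would belong to $\Omega_j$. ∎

### B. Expansion and no redundancies imply that small sets are light

The next lemma is the heart of the proof. It holds at every temperature and assumes nothing about the energies of the states in the set.

**Lemma IV.5 (Two copies).** *Let $H$ be full rank and $(\delta,\gamma)$-expanding. Every set $A\subseteq\mathbb F_2^n$ of diameter at most $\delta n$ satisfies*

$$
p_{\rm G}(A)\le2^{-n[r+g(\beta)]}.
$$

*Proof.* Put $\lambda=e^{-\beta}$, so that $t=2\lambda/(1+\lambda^2)$. Two points of $A$ with the same syndrome differ by a codeword of weight at most $\delta n$, so they coincide. A pair $(x,y)\in A\times A$ is therefore determined by $u=Hx$ and $z=x\oplus y$. Since $|z|\le\delta n$ and $Hy=u\oplus Hz$,

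$$
Z^2\,p_{\rm G}(A)^2=\sum_{x,y\in A}\lambda^{|Hx|+|Hy|}
\le\sum_{|z|\le\delta n}\ \sum_{u\in\mathbb F_2^m}\lambda^{|u|+|u\oplus Hz|}.
$$

The inner sum factorizes over the checks. A check satisfied by $z$ contributes $1+\lambda^2$, and a check violated by $z$ contributes $2\lambda$. The inner sum thus equals $(1+\lambda^2)^m\,t^{|Hz|}$. By Eq. (3), $Z^2=4^k(1+\lambda^2)^m(1+t)^m$, and so

$$
p_{\rm G}(A)^2\le\frac{W(t)}{4^k(1+t)^m},
\qquad W(t):=\sum_{|z|\le\delta n}t^{|Hz|}.
\tag{7}
$$

Finally, expansion and $t\le1$ give $W(t)\le\sum_{z\in\mathbb F_2^n}t^{\gamma|z|}=(1+t^\gamma)^n$. Take square roots. ∎

*Proof of Theorem IV.2.* Use the partition of Lemma IV.4. By the first condition on $\beta$, the number $\Delta=(2e^{-\beta\gamma\delta/8})^n$ is exponentially small, so this is a Gibbs state decomposition. Its components have diameter at most $\delta n$ by Lemma IV.3. Lemma IV.5 and Eq. (2) now give

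$$
s^{(\min)}_{\rm conf}\ge r+g(\beta),
\qquad
s_{\rm conf}\ge(1-\Delta)\,[r+g(\beta)].
$$

By Eq. (6), $g(\beta)>0$. Hence Definition II.2 holds with $c_1=c_2=g(\beta)/2$. ∎

*Proof of Theorem IV.1.* Let $\ell$ be the largest integer below $\epsilon n$. For large $n$, choose $\beta>0$ so that $q=\ell/m$. Then $\beta\to\beta_\epsilon$ as $n\to\infty$. The energy is binomial with most likely value $\ell$, so $p_{\rm G}(E=\ell)\ge1/(m+1)$.

Let $\pi=e^{-\beta\ell}/Z$. Every state in a cluster $C$ has weight at least $\pi$, so $\pi|C|\le p_{\rm G}(C)$. Every state of energy $\ell$ lies in $\Omega(\epsilon)$, so $\pi|\Omega(\epsilon)|\ge1/(m+1)$. By Lemmas IV.3 and IV.5,

$$
\frac{|C|}{|\Omega(\epsilon)|}\le(m+1)\,p_{\rm G}(C)\le(m+1)\,2^{-n[r+g(\beta)]}.
$$

The bound follows because $g$ is continuous. As $\epsilon\to0$ we have $\beta_\epsilon\to\infty$, so Eq. (6) gives the last statement. ∎

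### C. Comments and generalizations

The proofs of both theorems are now complete. Below, $h$ denotes the binary entropy function.

#### 1. Physical intuition

Since $t\approx2e^{-\beta}$ at low temperature, two independent Gibbs samples disagree on about $tm$ checks, and these checks are scattered at random. Two samples in the same valley differ by a short vector, each bit of which costs at least $\gamma$ checks. The free energies of the two kinds of difference are of order $t$ and at most of order $t^\gamma$ per bit, respectively. For $\gamma>1$ the first is larger, so the two samples almost never share a valley, even up to a codeword.

Lemma IV.5 also shows directly that ground states are irrelevant. At most $2^k$ components contain one, and together they have weight at most $2^{-ng(\beta)}$. The lemma applies equally to the components constructed in Ref. [11], since these have diameter below $\delta n$.

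#### 2. How much expansion is needed

The condition $\gamma>1$ also appears in Ref. [11, App. E], where it is shown to give exponentially many local minima for sparse codes. That argument does not bound their Gibbs weights. For the class of matrices in Theorem IV.2, the condition is optimal.

**Proposition IV.6.** *For every rational $r\in[0,1)$ there are $\delta>0$ and a full-rank, $(\delta,1)$-expanding family of rate $r$ such that, at every $T>0$, every Gibbs state decomposition has $s_{\rm conf}\le r+o(1)$.*

For $r>0$ these examples are not sparse, and they cannot be. For sparse matrices, a better estimate of $W(t)$ in Eq. (7) removes the need for strong expansion.

**Proposition IV.7.** *Let $H_n$ be a full-rank family of rate $r>0$ whose row and column weights are bounded by a constant. If it is $(\delta,\gamma)$-expanding for some $\delta,\gamma>0$, then it has spin-glass order at all sufficiently low positive temperatures. Its landscape is shattered and incongruent for all sufficiently small $\epsilon>0$ and all $0<\xi\le\delta-2\epsilon/\gamma$.*

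The proofs are in Apps. A and B.

#### 3. Instantiations

Consider random regular Gallager codes with odd bit degree $d\ge3$ and check degree larger than $d$. With high probability they have full rank and, for any fixed $0<\gamma<d-2$, are $(\delta,\gamma)$-expanding for some constant $\delta>0$ (Ref. [15], Lemma 3.27 and Theorem 8.7; see also Ref. [11, App. C]). Theorem IV.2 therefore covers odd $d\ge5$, and Proposition IV.7 adds $d=3$.

#### 4. The size of the excess entropy

The theorems of Ref. [11] assert that the excess entropy is a positive constant. Their proof also gives an explicit lower bound on the entropy, namely

$$
\Sigma(\beta)=r+(1-r)h(q)-h(2\bar\varepsilon/\gamma),
\qquad\bar\varepsilon=(1-r)q,
\tag{8}
$$

up to an arbitrarily small loss. At low temperature this exceeds $r$ exactly when $\gamma>2$. In that range $\Sigma-r$ is of order $\beta e^{-\beta}$, which is larger than $g(\beta)\sim(1-r)e^{-\beta}$.

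The reason for the difference is that our decomposition keeps the components containing ground states, and a single ground state already has weight $2^{-k}(1+e^{-\beta})^{-m}$. Appendix C recovers Eq. (8) by moving such heavy components to the junk set.

## V. Summary and Outlook

For full-rank check matrices with expansion coefficient $\gamma>1$, low-temperature spin-glass order follows from three short observations. Clusters have small diameter, deep clusters are surrounded by bottlenecks, and every set of small diameter has weight exponentially below $2^{-k}$. The last of these is a single computation on two copies of the system.

For sparse, full-rank codes of positive rate, the same computation works at any positive expansion coefficient. To apply it to Tanner codes of positive rate, it is therefore enough to establish some expansion and the independence of the checks. Neither property has been proved for the Hamming-code models simulated in Refs. [11, 13], and we make no claim about them. It would also be interesting to adapt the computation to the quantum codes of Ref. [12].

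## Appendix A: Expansion coefficient one is not enough

Here and in App. C we use the standard fact that a Hamming ball of radius $\rho n$ in $\mathbb F_2^n$, with $\rho\le1/2$, has at most $2^{nh(\rho)}$ points.

*Proof of Proposition IV.6.* Choose $0<\delta\le1/4$ with $h(\delta)+h(2\delta)<1-r$. For a uniformly random $P\in\mathbb F_2^{m\times k}$, the probability that some nonzero $b$ with $|b|\le\delta n$ has $|Pb|\le2\delta n$ is at most $2^{n[h(\delta)+h(2\delta)]-m}<1$. Fix a $P$ for which no such $b$ exists.

Let $H=(I_m\,|\,P)$, which has full rank, and write $x=(a,b)$, so that $Hx=a\oplus Pb$. Suppose $|x|\le\delta n$. If $b=0$, then $|Hx|=|x|$. Otherwise $|Hx|\ge|Pb|-|a|\ge\delta n\ge|x|$. So $H$ is $(\delta,1)$-expanding.

Take any Gibbs state decomposition, with parameters $\eta$ and $\Delta$. Under $p_{\rm G}$, the bits of $a$ are independent given $b$. Divide them into $L=O(1+1/\eta)$ blocks of at most $\eta n$ bits each. Draw $X_0$ from $p_{\rm G}$, and obtain $X_i$ from $X_{i-1}$ by resampling block $i$ conditionally on $b$. Every $X_i$ has law $p_{\rm G}$, and $X_0$ and $X_L$ are independent given $b$.

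Let $J_i$ label the part of the partition containing $X_i$. If $J_i\ne J_{i-1}$, then either $X_{i-1}\in\Lambda$ or $X_i\in\bigcup_j\partial_\eta\Omega_j$. By Eq. (1), this has probability at most $2\Delta$. Hence $\Pr(J_0\ne J_L)\le2L\Delta$.

Write $S$ for Shannon entropy. Since there are at most $2^n$ labels, Fano's inequality gives $S(J_0\mid J_L)\le1+n\Pr(J_0\ne J_L)$. Therefore

$$
n\,s_{\rm conf}=S(J_0)\le k+S(J_0\mid b)=k+S(J_0\mid b,J_L)\le k+1+2L\Delta n=k+o(n).\qquad∎
$$

## Appendix B: Sparse codes with any positive expansion

We bound $W(t)$ by a standard Peierls count of connected sets. A dimension count then shows that many checks cannot be violated alone by a few flips. This second step is in the spirit of the theorem of Ben-Sasson *et al.* that local testability requires redundant checks [16].

*Proof of Proposition IV.7.* Let $D\ge2$ bound the row and column weights, and take $n$ so large that $\delta n\ge1+D/\gamma$. Call two bits adjacent if they share a check. A *polymer* is a nonzero vector $y$ with connected support and $|y|\le\delta n$. By expansion, $E(y)\ge\gamma|y|>0$.

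Any $z$ with $|z|\le\delta n$ is the sum of its connected components. These are polymers that touch disjoint sets of checks, so their energies add. Hence

$$
W(t)\le\prod_{\text{polymers }y}\big(1+t^{E(y)}\big).
\tag{B1}
$$

*Polymers of energy at least two.* A connected set of at most $L$ bits is the range of a walk of $2L$ steps that goes around a spanning tree and is allowed to pause. Each step has at most $D^2$ choices, so there are at most $nD^{4L}$ such sets. A polymer of energy $i$ has at most $i/\gamma$ bits, so there are at most $nK^i$ of them, where $K=D^{4/\gamma}$. For $t\le1/(2K)$, the polymers of energy at least two therefore contribute to Eq. (B1) a factor of at most

$$
\exp\Big(n\sum_{i\ge2}(Kt)^i\Big)\le e^{2K^2t^2n}.
$$

*Polymers of energy one.* Let $U$ be the set of these. Each has weight at most $1/\gamma$. No two violate the same check, since their sum would be a nonzero codeword of weight at most $2/\gamma\le\delta n$. Call the $|U|\le m$ checks that they violate *soft*.

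Suppose that all checks containing bit $j$ are soft. Adding the corresponding members of $U$ to the unit vector $e_j$ gives a codeword of weight at most $1+D/\gamma$, which must be zero. So $e_j$ lies in the span of $U$, and there are at most $|U|\le m$ such bits.

At least $n-m=rn$ bits thus belong to a check that is not soft. Each check contains at most $D$ bits, so $m-|U|\ge rn/D$. The polymers of energy one therefore contribute at most $(1+t)^{m-rn/D}$ to Eq. (B1).

*Conclusion.* Insert both estimates into Eq. (7). For $t\le1/(2K)$, Lemma IV.5 then holds with $g$ replaced by

$$
\tilde g(\beta)=\frac r{2D}\log(1+t)-K^2t^2\log e .
$$

This function is continuous, and it is positive for all large $\beta$ because $r>0$. The proofs of Theorems IV.1 and IV.2 used $\gamma>1$ only to make $g$ positive, so they apply with $\tilde g$ in its place. ∎

## Appendix C: Recovering the explicit entropy bound

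This appendix uses the counting argument of Ref. [11]. A single averaging step both produces the bottlenecks and removes the heavy clusters.

**Proposition C.1.** *Let $H_n$ be a full-rank, $(\delta,\gamma)$-expanding family of rate $r$, and let $\beta$ be such that $2\bar\varepsilon/\gamma<\min(\delta,1/2)$. For every $\kappa>0$ there is a Gibbs state decomposition with exponentially small $\Delta$ and with $s^{(\min)}_{\rm conf}\ge\Sigma(\beta)-\kappa$ for all large $n$.*

*Proof.* Take $\epsilon=\bar\varepsilon+\omega$, with $\omega>0$ so small that $2\epsilon/\gamma<\min(\delta,1/2)$. Put $\xi=\delta-2\epsilon/\gamma$ and $\eta=\xi/3$. For each cluster $C_j$, let

$$
B_j=\partial_\eta C_j\ \cup\ \{x\in C_j:\ E(x)\le(\bar\varepsilon-\omega)n\}.
$$

Distinct clusters are at least $\xi n$ apart. So the $B_j$ are disjoint, and they lie in the set where $|E-\bar\varepsilon n|\ge\omega n$. By Hoeffding's inequality, that set has weight at most $\tau=2e^{-2\omega^2n}$.

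Keep as components the clusters with $p_{\rm G}(B_j)\le\sqrt\tau\,p_{\rm G}(C_j)$. The other clusters have total weight at most $\sqrt\tau$, and the complement of $\Omega(\epsilon)$ has weight at most $\tau$. Thus Eq. (1) holds with $\Delta=\sqrt\tau+\tau$.

By Lemma IV.3, a cluster has at most $2^{nh(2\epsilon/\gamma)}$ points. Each component therefore satisfies

$$
(1-\sqrt\tau)\,p_{\rm G}(C_j)\le p_{\rm G}(C_j\setminus B_j)\le2^{nh(2\epsilon/\gamma)}\,\frac{e^{-\beta(\bar\varepsilon-\omega)n}}{Z}.
$$

Equation (3) gives $Ze^{\beta\bar\varepsilon n}=2^{n[r+(1-r)h(q)]}$, and the claim follows for $\omega$ small enough. ∎
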